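# The Price of Scale in Learning to Schedule Non-Stationary Wireless Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Modiano showed that a wireless network with unknown channel statistics can be kept mean rate stable under two conditions. The mean service rates vary by $O(t^\alpha)$ over any $t$ slots, and some fully informed policy has backlog $O(t^\beta)$, with $\alpha,\beta<1$. Their analysis holds the network fixed. This paper asks what can be promised to every link regardless of network size.

We consider single-hop traffic, conflict-graph interference, independent links, and a benchmark with expected backlog at most $t^\beta$ on each link. Suppose $\alpha<\beta$ and $\alpha+\beta\ge1$. Over networks of conflict degree at most $\Delta$, where $\Delta\ge19$, the minimax expected backlog of the worst link at a known horizon $T$ is
$$\Theta\big(\min\{T,\ \Delta^{1/3}T^{(2+\beta)/3}\}\big).$$
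Every fixed network admits a strictly smaller exponent. The lower bound uses exponentially large networks, and for constant $\Delta$ it holds under primary interference. The matching policy controls an eigenvalue of the conflict graph and is not claimed to be efficient. For every $\alpha\in(0,1)$, we also show that throughput-optimality holds uniformly over a family of networks exactly when the family has bounded conflict degree.

## 1 Introduction

Max-Weight scheduling [2] has been extended to unknown channel statistics, in both stationary [3] and non-stationary [4, 5] systems. Closest to this paper is the work of Nguyen and Modiano [1], which is motivated by large-scale networks. Their MW-UCB policy has expected total backlog
$$O\big(T^{(3+\beta)/4}+\sqrt{\log T}\;T^{1-(1+\beta)(1-\alpha)/12}\big), \tag{1}$$
where $\alpha$ measures channel variation and $\beta$ measures the backlog of an informed benchmark.

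The constant in (1) depends on the number of links. An individual link therefore receives a weaker guarantee as the network grows, even if its own neighborhood stays the same. We study how far this dependence can be removed.

Earlier work does not settle the question. Andrews and Zhang [6] and Liang and Modiano [7] compare online and offline schedulers under adversarial channels that are observed before each decision. Their bounds depend on the number of users, and the bounds of Rote [8] for fixed rates depend on the conflict graph. Size-independent average delay is known for some stationary networks [10, 11]. The recent finite-time bounds of Liang, Tang and Xu [9] are sharp in the network geometry, but they require the mean arrivals of every slot to lie in a fixed capacity region.

In the model of Section 2, our contributions are as follows.

- **A lower bound caused by size.** For $\beta>1/2$, $\alpha+\beta\ge1$ and $\Delta\ge19$, we construct networks of conflict degree at most $\Delta$ on which every policy can be forced to leave backlog $\Omega(\min\{T,\Delta^{1/3}T^{(2+\beta)/3}\})$ on some link. The bound holds even if the current statistics are disclosed in every slot.
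- **A matching policy.** With unknown statistics, one can guarantee every link an expected backlog of $O(\Delta^{1/3}T^{(2+\beta)/3})$ when $\beta>\max\{\alpha,1/2\}$. For fixed $\Delta$ and all $\alpha,\beta<1$, the policy has a smaller exponent than (1), with no dependence on the number of links.
- **A characterization.** For $\alpha\in(0,1)$, the throughput-optimality of [1] can be made uniform over a family of networks if and only if the conflict degree is bounded.

Several tools are borrowed. The lower bound uses a martingale of weights, as in repeated games with incomplete information [12]. It combines the $1/\sqrt{\text{dimension}}$ step size of random-walk Metropolis [13] with degree reduction by expanders [14]. The policy follows hindsight schedules, as in [6, 7], within Blackwell's approachability framework [15]. It also uses correlated rounding [16], ball growing [17], interleaving for delayed feedback [18], and restarted estimates [19].

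Section 2 describes the model, and Section 3 states the main results. Section 4 gives the lower bounds, Section 5 gives the policy, and Section 6 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Network Model

A network is a finite set $E$ of links with a conflict graph $G$ on $E$. Let $\mathcal M\subseteq\{0,1\}^E$ be the indicator vectors of the independent sets of $G$, and let $\mathcal P$ be their convex hull. Under *primary interference*, links are edges between nodes, and two links conflict when they share a node.

In slot $t=0,1,\dots$ the scheduler activates $X(t)\in\mathcal M$. Link $e$ then receives arrivals $a_e(t)\in[0,1]$ and has capacity $\theta_e(t)\in[0,1]$, with means $\lambda_e(t)$ and $\mu_e(t)$. The pairs $(a_e(t),\theta_e(t))$ are independent over $e$ and $t$. After the slot, the scheduler sees all arrivals and the capacities of the activated links.

Queues start empty and obey $Q_e(t+1)=(Q_e(t)+a_e(t)-X_e(t)\theta_e(t))^+$. Hence
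$$Q_e(t_1)=\max_{0\le t_0\le t_1}\ \sum_{t=t_0}^{t_1-1}\big(a_e(t)-X_e(t)\theta_e(t)\big). \tag{2}$$

This is the model of [1], restricted to pairwise conflicts and independent links. Our upper bounds need no positive lower bound on the mean service rates. Our lower bounds use only rates in $[1/2,1]$.

### 2.2 Notation

The coordinatewise product is $\circ$, and scalar functions act on vectors coordinatewise. Constants in $O$, $\Omega$ and $\Theta$ are absolute. "Large $T$" means $T\ge T_0(\alpha,\beta)$.

For a martingale $Y$ with increments in $[-1,1]$, Doob's inequality gives
$$\mathbb E\max_{t_0\le t_1}(Y_{t_1}-Y_{t_0})\le3\sqrt T\qquad(t_1\le T). \tag{3}$$

### 2.3 Policy Space

An *admissible* policy uses past observations and its own randomness. It may know $G$, and it may be tuned to $T$, $\alpha$ and $\beta$, as MW-UCB is. An *idealized* policy also knows the statistics. As in [1], the idealized benchmark is chosen after the statistics are fixed, so it may be tailored to them.

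## 3 Notion of Throughput-Optimality at Scale

### 3.1 Assumptions on the Dynamics

Fix $\alpha,\beta\in[0,1)$. An *instance* on $G$ is a law of arrivals and capacities that satisfies the following two assumptions.

**Assumption 1.** For all $t_1<t_2$, we have $\sum_{t=t_1+1}^{t_2}\|\mu(t)-\mu(t-1)\|_\infty\le(t_2-t_1)^\alpha$.

**Assumption 2.** Some idealized policy $\pi^*$ has $\mathbb E\,Q^{\pi^*}_e(t)\le t^\beta$ for all $e$ and $t$.

On a fixed network these are, up to constants, the variation assumption and the region $\Lambda_s(\beta)$ of [1]. Neither mentions the number of links.

Put $y^*(t)=\mathbb E X^{\pi^*}(t)\in\mathcal P$. Taking expectations in (2) gives
$$\sum_{t=t_0}^{t_1-1}\big(\lambda_e(t)-\mu_e(t)y_e^*(t)\big)\le T^\beta\qquad(t_0\le t_1\le T). \tag{4}$$

### 3.2 Performance Metric and Main Results

**Definition 1 (Worst-Link Backlog).** Let
$$\mathcal B(G,T)=\inf_{\pi\text{ admissible}}\ \sup_{\text{instances}}\ \max_{e\in E}\ \mathbb E\,Q_e^\pi(T).$$
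Let $\mathcal B_\Delta(T)$ be the supremum of $\mathcal B(G,T)$ over all $G$ of maximum degree at most $\Delta$.

**Theorem 1.** *Let $\alpha<\beta$ and $\alpha+\beta\ge1$. For large $T$ and every $\Delta\ge19$,*
$$\mathcal B_\Delta(T)=\Theta\big(\min\{T,\ \Delta^{1/3}T^{(2+\beta)/3}\}\big).$$

*Proof.* The hypotheses imply $\beta>\max\{\alpha,1/2\}$. Combine Theorems 3 and 4 with the trivial bound $Q_e(T)\le T$. ∎

For every $\alpha>0$, this covers all $\beta$ close to 1. That is the regime on which the definition of throughput-optimality in [1] turns.

**Definition 2 (Uniform Throughput-Optimality).** A family $\mathcal F$ of conflict graphs *admits uniform throughput-optimality* if, for every $\beta\in[0,1)$, $\sup_{G\in\mathcal F}\mathcal B(G,T)/T\to0$ as $T\to\infty$.

**Theorem 2.** *Let $\alpha\in(0,1)$. A family admits uniform throughput-optimality if and only if its degrees are bounded.*

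*Proof.* Sufficiency follows from Theorem 4. For necessity, take $\beta>\max\{1/2,1-\alpha\}$. If the degrees are unbounded, Ramsey's theorem applied to neighborhoods gives arbitrarily large cliques or induced stars. By Lemma 3, $\sup_{G\in\mathcal F}\mathcal B(G,T)=\Omega(T)$. ∎

### 3.3 Connection to Fixed Networks

The following routine drift bound, proved in Appendix G, shows that the exponent in Theorem 1 is an effect of scale.

**Proposition 1.** *On every $G$, some admissible policy satisfies, for all instances and large $T$,*
$$\frac1{|E|}\sum_e\mathbb E\,Q_e(T)=O\big(T^{(1+\beta)/2}+T^{(2+\alpha)/3}\log T\big).$$

When $\alpha<\beta$, both exponents are below $(2+\beta)/3$. So the worst link of a fixed network, and the average link of any network, can do polynomially better than the bound in Theorem 1.

## 4 Lower Bounds for Large Networks

Throughout this section, $\beta>1/2$, $\alpha+\beta\ge1$ and $H=\lceil T^\beta\rceil$.

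### 4.1 Trading Schemes

A *phase* is a run of $H$ slots with constant deterministic capacities $\mu\in[1/2,1]^E$, together with a *reference* $\bar x\in\mathcal P$ and a *plan* $y\in\mathcal P$. It is *tight for* a weight vector $p\ge0$ if $\bar x$ maximizes $p\cdot(\mu\circ x)$ over $x\in\mathcal P$.

**Definition 3 (Trading Scheme).** Let $\omega_1,\dots,\omega_J$ be independent uniform signs. A scheme has weight vectors $p_0,\dots,p_J\ge0$ that form a martingale in these signs and have a constant coordinate sum $M>0$. Its round $j\in\{1,\dots,J\}$ has two parts.

1. A fixed number of *trading phases*, tight for $p_{j-1}$, with arrivals $\mu\circ\bar x$ per slot. Their rates and references depend only on $\omega_1,\dots,\omega_{j-1}$, while their plans may also depend on $\omega_j$. The *displacement* is the running sum of $\mu\circ(\bar x-y)$ over the slots of the round. It must stay in $[-H/16,H/16]^E$, and its final value is denoted by $\zeta_j$.
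2. One *closing phase*, determined by $\omega_1,\dots,\omega_j$ and tight for $p_j$, with $y=\bar x$ and arrivals $\mu\circ\bar x-\zeta_j/H$ per slot. We require $\mu_e\bar x_e=1/2$ wherever $\zeta_{j,e}\ne0$, so these arrivals lie in $[0,1]$.

The *gain* of round $j$ is $-p_j\cdot\zeta_j/M$.

Informally, the benchmark knows $\omega_j$ in advance and moves its backlog away from the links that are about to gain weight. The closing phase then refills those links.

**Lemma 1.** *Suppose $G$ has a scheme with at most $T/(2H)$ phases, and $T$ is large. Then $\mathcal B(G,T)$ is at least the expected sum of the gains. This remains true if the policy is told $\lambda(t)$ and $\mu(t)$ at the start of slot $t$.*

The proof is in Appendix A.

### 4.2 The Hard Networks

We need a network in which each sign can be exploited within $O(L)$ phases, while the weights of most neighboring links stay comparable for $L^2$ signs.

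We use the following consequence of the Margulis–Gabber–Galil construction [14, Section 8]. There is an absolute $h\in(0,1]$ such that, for every perfect square $n$, some simple graph on $n$ vertices has degree at most 8, and every set $S$ of at most $n/2$ vertices has at least $h|S|$ boundary edges.

**Lemma 2.** *There is an absolute $c>0$ with the following property. For every even $L\ge4$, some primary-interference network with node degree at most 10 has a scheme with $L^2$ rounds and at most $21L^3$ phases, in which every round gains at least $cH$.*

*Proof.* **Step 1: the network.** Let $J=L^2$. The *sites* are the nodes $(u,v)\in\mathbb Z_L^J\times\{\pm1\}^J$. There are three kinds of links.

- A *long* link joins $(u,v)$ to $(u+v,-v)$. These links form a perfect matching of the sites.
- For each $u$, *short* links join the $2^J$ sites $(u,\cdot)$ according to one fixed expander as above.
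- Each site $s$ has a *pendant* link to a private leaf. We denote this link by $s$ too.

Long and short links are called *core* links. They form a simple graph of degree at most 9, so by Vizing's theorem they split into 10 matchings.

**Step 2: the weights.** Put $\xi(a)=\frac12\cos(2\pi a/L)$ for $a\in\mathbb Z_L$, and
$$q_j(u)=\prod_{i\le j}\big(1+\omega_i\xi(u_i)\big).$$
In $p_j$, the pendant link at $(u,v)$ has weight $q_j(u)$. A core link has the sum of the weights of its two adjacent pendant links.

These weights form a martingale. We have $\sum_uq_j(u)=L^J$, and the degree of $(u,v)$ depends only on $v$. Hence the total weight is a constant $M\le10(2L)^J$.

Given current weights $p$ and pendant rates $\mu_s$, we always give a core link $e=\{s,s'\}$ the rate
$$\mu_e=\frac{p_s\mu_s+p_{s'}\mu_{s'}}{p_s+p_{s'}}.$$
The weighted service of a matching is then the sum of $p_s\mu_s$ over the sites it covers. So a phase is tight whenever its reference is a mixture of matchings that cover every site.

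Closing phases have all rates equal to 1. Their reference is $1/2$ on pendant and long links, and 0 on short links.

**Step 3: moving backlog along a flow.** Let $\delta=H/1600$ and $p=p_{j-1}$. Let $F$ be an antisymmetric function on oriented core links with
$$|F(s,s')|\le\delta\min\{p_s,p_{s'}\}. \tag{5}$$
We construct a *sweep* of 20 trading phases whose rates and references do not depend on $F$. It changes the displacement of each pendant link $s$ by $-\sum_{s'}F(s,s')/p_s$, and leaves the displacement of each core link unchanged.

Use two phases for each of the 10 matchings, and fix an orientation of each link. Sites missed by the matching serve their pendant link throughout, at rate 1. For a link $e=(s,s')$ of the matching, the reference is $1/2$ on each of $e,s,s'$. All other core links are idle. Put
$$g=2F(s,s')\Big(\frac1{p_s}+\frac1{p_{s'}}\Big),\qquad\kappa=\frac{p_s/2+p_{s'}}{p_s+p_{s'}}.$$
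By (5), $|g|\le4\delta$. The two phases are:

| Phase | $(\mu_s,\mu_{s'},\mu_e)$ | $y_e$ | $y_s=y_{s'}$ |
|---|---|---|---|
| first | $(1/2,\,1,\,\kappa)$ | $1/2+g/H$ | $1/2-g/H$ |
| second | $(1,\,1,\,1)$ | $1/2-\kappa g/H$ | $1/2+\kappa g/H$ |

The displacement of $e$ changes by $-\kappa g+\kappa g=0$. That of $s$ changes by $g/2-\kappa g=-F(s,s')/p_s$. That of $s'$ changes by $g-\kappa g=F(s,s')/p_{s'}$. During a sweep, no displacement moves by more than $80\delta$.

**Step 4: the flow for round $j$.** Write $q=q_{j-1}$, and set
$$w(u,v)=\min\{q(u),q(u+v)\},\qquad\bar w(u)=2^{-J}\sum_vw(u,v)\le q(u).$$
Neither quantity depends on $u_j$ or $v_j$. Along the long link leaving $(u,v)$, send the flow
$$F_0=L\,w(u,v)\big(\xi(u_j)-\xi(u_j+v_j)\big).$$
This is antisymmetric, and its magnitude is at most $\pi w(u,v)$. Its average over $v$ is
$$\frac\chi L\,\bar w(u)\,\xi(u_j),\qquad\text{where }\chi=L^2\Big(1-\cos\frac{2\pi}L\Big)\in[8,20]. \tag{6}$$

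For fixed $u$, the deviations from this average sum to zero, and each has magnitude at most $2\pi q(u)$. By expansion and the max-flow min-cut theorem, they can be canceled by a flow of magnitude at most $2\pi q(u)/h$ on each short link. Extend $F_0$ by this flow. Every site $(u,v)$ now has net outflow (6).

Let $\delta'=h\delta/(2\pi)$ and $F=\omega_j\delta'F_0$. Then (5) holds. The trading part of round $j$ consists of $L$ sweeps of $F$. On the pendant link at $(u,v)$ this gives
$$\zeta_j(u,v)=-\omega_j\,\delta'\chi\,\xi(u_j)\,\frac{\bar w(u)}{q(u)},$$
and $\zeta_j=0$ on core links. Since $|\zeta_j|\le2\delta$, all displacements stay within $82\delta\le H/16$. The scheme has $L^2(20L+1)\le21L^3$ phases.

**Step 5: the gain.** On $\mathbb Z_L$, the function $\xi$ has mean 0 and mean square $1/8$. Therefore
$$-p_j\cdot\zeta_j=\delta'\chi\,2^J\sum_u\bar w(u)\big(\omega_j\xi(u_j)+\xi(u_j)^2\big)=\frac{\delta'\chi}8\sum_{u,v}w(u,v).$$

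Fix $v$. Both $q/L^J$ and its shift by $v$ are product probability measures. In each coordinate their densities are at least $1/2$ and differ by at most $\pi/L$. So the Hellinger affinity of each coordinate is at least $1-\pi^2/(4L^2)$.

The affinity of the two products is thus at least $(1-\pi^2/(4L^2))^{L^2}\ge e^{-3}$. Two probability vectors of affinity $\rho$ have $\sum\min\ge\rho^2/2$, by Cauchy–Schwarz. Hence $\sum_{u,v}w(u,v)\ge e^{-6}(2L)^J/2$, and the gain is at least $e^{-6}\delta'/20$. ∎

**Theorem 3.** *Let $\beta>1/2$ and $\alpha+\beta\ge1$, and let $T$ be large.*

*(a) Some primary-interference network of node degree at most 10 has $\mathcal B(G,T)=\Omega(T^{(2+\beta)/3})$.*

*(b) For every $\Delta\ge19$, we have $\mathcal B_\Delta(T)=\Omega(\min\{T,\Delta^{1/3}T^{(2+\beta)/3}\})$.*

*Both bounds hold even for policies that are told the current statistics.*

*Proof.* For (a), take the largest even $L$ with $42L^3H\le T$. Lemmas 1 and 2 give the bound $cHL^2=\Omega(H^{1/3}T^{2/3})$.

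For (b), let $G_0$ be the conflict graph of Lemma 2. It has degree at most 18, so we may fix a proper coloring of it by $\mathbb Z_{19}$. Form its $k$-th Cartesian power. The links are $k$-tuples, and two tuples conflict if they differ in exactly one coordinate and conflict there. Give every tuple a private *guard* link that conflicts only with it. The resulting graph has degree at most $18k+1$.

Each coordinate has its own signs and its own copy of the weights. A tuple has the product of its coordinate weights, and its guard has half of that. The total weight is $\frac32M^k$.

We run $k$ stages, and stage $i$ reveals the signs of coordinate $i$. In stage $i$, a *fiber* is a copy of $G_0$ obtained by fixing the other coordinates. Color each fiber by the sum of the colors of its fixed coordinates. Distinct fibers of the same color do not conflict. Select a color that carries at least $1/19$ of the weight at the start of the stage.

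- On the selected fibers, run the scheme of Lemma 2. Each guard has the same rate as its tuple, and is served exactly when its tuple is not.
- Every other tuple has rate $1/2$ and is idle. Its guard has rate 1 and is always served.

To check tightness, note that a maximizing activation may be assumed to serve a guard whenever its tuple is idle. Its weighted service is then a constant plus half the weighted service of the selected tuples. The references maximize this fiber by fiber.

A guard's displacement is the negative of its tuple's, so the remaining conditions of Definition 3 hold. Each round gains at least
$$\frac{\frac12\cdot\frac1{19}M^{k-1}\cdot cHM}{\frac32M^k}=\frac{cH}{57}.$$

Take $k=\min\{\lfloor(\Delta-1)/18\rfloor,\lfloor T/(2688H)\rfloor\}$, and let $L$ be the largest even integer with $42kL^3H\le T$. Then $k\ge1$ and $L\ge4$. Lemma 1 gives the bound $ckL^2H/57=\Omega(k^{1/3}H^{1/3}T^{2/3})$, which is the claim. ∎

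The network in (a) has $\exp(O(T^{2(1-\beta)/3}\log T))$ links.

### 4.3 Networks of Unbounded Degree

Large degree causes two different obstructions. Stars make the drift of the channels costly, and cliques hide the arrival statistics. The proof is in Appendix B.

**Lemma 3.** *For large $T$, we have $\mathcal B(G,T)=\Omega(T)$ if $G$ contains an induced star with at least $2^{T^{1-\beta}}$ leaves, or a clique with at least $2T^T$ links.*

## 5 Scheduling With a Size-Independent Guarantee

Let $G$ have degree at most $\Delta$, where $\Delta\ge1$. The policy estimates the rates optimistically, computes in hindsight a good plan for each frame, and tracks these plans online. No step can use a union bound over all links, because in a large enough network some estimates will fail.

### 5.1 Learning the Channels

Split the horizon into *blocks* of $d\le T$ slots, the last possibly shorter, and put $\ell=2\log T$. Let $n_e(t)$ count the earlier activations of $e$ in the current block, and let $\hat\theta_e(t)$ be their average capacity. Define
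$$\bar\mu_e(t)=\min\big\{1,\ \hat\theta_e(t)+\sqrt{\ell/n_e(t)}\big\},$$
with $\bar\mu_e(t)=1$ when $n_e(t)=0$. Let $\gamma_I$ be the variation of $\mu$ inside block $I$, so that $\sum_I\gamma_I\le T^\alpha$.

Call a pair $(e,I)$ *bad* if either of the following occurs.

- The arrivals to $e$ during $I$ exceed their mean by more than $\sqrt{\ell d}$.
- At some $t\in I$, the sum of $X_e(\mu_e-\theta_e)$ over the earlier slots of $I$ exceeds $\sqrt{\ell n_e(t)}$.

If $(e,I)$ is not bad, then $\bar\mu_e(t)\ge\mu_e(t)-\gamma_I$ throughout $I$. The next lemma is proved in Appendix C.

**Lemma 4.** *Under any admissible policy:*

*(a) Any given $n$ distinct pairs are all bad with probability at most $T^{-2n}$.*

*(b) For each $e$, $\ \mathbb E\max_{t_0}\sum_{t=t_0}^{T-1}X_e(t)(\bar\mu_e(t)-\theta_e(t))=O(T\sqrt{\ell/d}+dT^\alpha)$.*

### 5.2 The ST-UCB Algorithm

**Tracking.** Consider a game with $K$ rounds. In each round the tracker sees $m\in[0,1]^E$, chooses $x\in\mathcal P$, and then sees an arbitrary $y\in\mathcal P$. Its deficit starts at 0 and is updated by $D\leftarrow(D+m\circ(y-x))^+$.

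Put $\eta=\sqrt{8K/\Delta}$ and $\phi(z)=\sqrt{z^2+K}$. Let $\Psi(z)$ be the largest eigenvalue of $\operatorname{diag}(z)+\frac\eta2A_G$, where $A_G$ is the adjacency matrix of $G$. The *spectral tracker* chooses $x\in\mathcal P$ to minimize
$$\max_{y\in\mathcal M}\ \Psi\big(\phi(D)+\phi'(D)\circ m\circ(y-x)\big).$$

**Lemma 5.** *Against any sequence of inputs, the spectral tracker keeps $\|D\|_\infty\le5\sqrt{\Delta K}$.*

The proof is in Appendix D. By the reflection formula (2), the same bound applies to the sum of $m_e(y_e-x_e)$ over any interval of rounds.

**Planning.** A *frame* consists of $N$ blocks, or $\tau=Nd$ slots. At the end of a frame, let $A\in[0,1]^E$ be its average arrival vector, and let
$$\mathcal S=\Big\{\frac1\tau\sum_{t\in\text{frame}}\bar\mu(t)\circ y(t):\ y(t)\in\mathcal P\Big\}.$$
Fix an integer $r\ge1$. Call a set of links *linked* if any two of its members are joined by a chain within the set whose steps have length at most $2r$ in $G$. The *defect* of link $e$ is
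$$\sigma_e=\min_{s\in\mathcal S}\ \max_{\text{linked }C\ni e}\ \frac1{|C|}\sum_{f\in C}(A_f-s_f)^+.$$
Each link may use a different $s$ in this definition. The next lemma, proved in Appendix E, gives a single plan that serves all links nearly as well.

**Lemma 6.** *Suppose $\varepsilon>0$ and*
$$(1+\varepsilon)^r\ge1+\big(1+r\log_2(\Delta+1)\big)/\varepsilon. \tag{7}$$
*Then some $s\in\mathcal S$ has $A_e-s_e\le4(\sigma_e+\varepsilon)$ for every $e$.*

**Algorithm 1: Spectral Tracking with UCB (ST-UCB).**

1. Create $\tau$ spectral trackers with $K=\lceil T/\tau\rceil$, one for each position in a frame.
2. In slot $t$, give $m=\bar\mu(t)$ to the tracker for that position, and receive $x(t)$. Activate a random $X(t)\in\mathcal M$ with conditional mean $x(t)$.
3. At the end of a complete frame, find vectors $y(t)$ realizing the $s$ of Lemma 6, and give each $y(t)$ to its tracker. In an incomplete last frame, set $y(t)=0$.

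### 5.3 Backlog Guarantee

**Theorem 4.** *Let $\alpha,\beta\in[0,1)$ and $\bar\alpha=\max\{\alpha,1/2\}$. For large $T$ and every $\Delta\ge1$,*
$$\mathcal B_\Delta(T)=O\Big(\Delta^{1/3}\big(T^{(2+\beta)/3}+T^{(2+\bar\alpha)/3}\log T\big)\Big).$$

*Proof.* Put $\varepsilon=\Delta^{1/3}(T^{(\beta-1)/3}+T^{(\bar\alpha-1)/3}\log T)$. We must prove the bound $O(\varepsilon T)$, so we may assume $\varepsilon\le1/2$. Run ST-UCB with
$$d=\lceil\ell/\varepsilon^2\rceil,\qquad N=\lceil\varepsilon^2T/(\Delta d)\rceil,\qquad r=\lceil\ell/\varepsilon\rceil.$$

We have $\varepsilon^6\ge\Delta^2T^{-1}\log^6T$. It follows that $\varepsilon\ge T^{-1/6}$, $\Delta\le\sqrt T$ and $\varepsilon^2T/(\Delta d)\ge\varepsilon^{-2}(\log^5T)/4$. In particular, $\tau=\Theta(\varepsilon^2T/\Delta)$.

For large $T$, condition (7) holds: its left side is at least $T$, and its right side is $O(T^{1/3}\log^2T)$. Also,
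$$\varepsilon N\ge4r\log(\Delta+1)+\log(2/\varepsilon), \tag{8}$$
because the right side is $O(\varepsilon^{-1}\log^2T)$. Condition (8) yields the following estimate, proved in Appendix F.

**Lemma 7.** *In every complete frame, and for every $e$,*
$$\mathbb E\,\sigma_e\le\frac{T^\beta}\tau+\frac1N\sum_{I\subseteq\text{frame}}\gamma_I+4\varepsilon.$$

Fix a link. In (2), write its net input as
$$a-X\theta=(a-\bar\mu y)+\bar\mu(y-x)+\bar\mu(x-X)+X(\bar\mu-\theta).$$
We bound the expected largest sum of each term over intervals $[t_0,T)$.

- For the first term, the two partial frames contribute at most $2\tau$. By Lemmas 6 and 7, the complete frames contribute $O(T^{1+\beta}/\tau+dT^\alpha+\varepsilon T)$.
- The second term splits among the $\tau$ trackers. By Lemma 5, it contributes at most $5\tau\sqrt{\Delta K}=O(\sqrt{\Delta\tau T})$.
- The third term is a martingale difference, and contributes $O(\sqrt T)$ by (3).
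- The fourth term contributes $O(\varepsilon T+dT^\alpha)$ by Lemma 4(b).

Since $\varepsilon^3\ge\Delta T^{\beta-1}$ and $\varepsilon^3\ge T^{\alpha-1}\log T$, each contribution is $O(\varepsilon T)$. ∎

For fixed $\Delta$, the exponent $(2+\max\{\alpha,\beta,1/2\})/3$ is strictly below that of (1) for all $\alpha,\beta\in[0,1)$.

## 6 Conclusion

For conflict graphs with independent links and $\alpha\in(0,1)$, the throughput-optimality of [1] can be made independent of network size exactly when the degree is bounded. When $\alpha<\beta$, $\alpha+\beta\ge1$ and $\Delta\ge19$, the best such guarantee has order $\min\{T,\Delta^{1/3}T^{(2+\beta)/3}\}$. Its exponent is larger than that of any fixed network.

We have not determined the optimal rate for other pairs $(\alpha,\beta)$, or the smallest networks that force the larger exponent. It also remains open whether an efficient policy attains the bound.

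# Appendix

## A Proof of Lemma 1

Place the scheme so that it ends at time $T$. It then starts no earlier than $T/2$. Before and after it there are no arrivals, and the rates are those of its first and last phase respectively. We first check that every sign sequence gives an instance.

Rates change by at most $1/2$ at a time, at times in $[0,T]$ spaced $H\ge T^{1-\alpha}$ apart. Any $n$ consecutive slots contain at most $1+\min\{n,T\}/H\le2n^\alpha$ changes. So Assumption 1 holds.

Let the benchmark draw its activation independently in each slot, with mean equal to the current plan. Its cumulative mean net input vanishes between rounds and always lies in $[-H/16,H/16]^E$. By (2) and (3), each expected queue is at most $H/8+3\sqrt T$. For large $T$ this is at most $(T/2)^\beta$, since $\beta>1/2$. So Assumption 2 holds.

Now fix a policy and draw the signs at random. We always have $Q(t+1)\ge Q(t)+a(t)-\mu(t)\circ X(t)$. By tightness, $p_{j-1}\cdot Q$ does not decrease during the trading phases of round $j$.

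At the end of those phases, $Q$ depends only on $\omega_1,\dots,\omega_{j-1}$ and the policy's randomness. This is true even if the current statistics are disclosed. Hence $\mathbb E[p_j\cdot Q]=\mathbb E[p_{j-1}\cdot Q]$ at that time. By tightness again, $p_j\cdot Q$ increases by at least $-p_j\cdot\zeta_j$ during the closing phase.

Summing over rounds gives $\mathbb E[p_J\cdot Q(T)]\ge\sum_j\mathbb E[-p_j\cdot\zeta_j]$. Since $p_J$ has sum $M$, some sign sequence and some link attain the claimed bound. ∎

## B Proof of Lemma 3

Links outside the star or clique have rate 1 and no arrivals.

**Stars.** Let $J=\lfloor T/(4H)\rfloor$, and index $2^J$ of the leaves by $u\in\{\pm1\}^J$. Give the center weight 1, and give leaf $u$ the weight $p_j(u)=2^{-J}\prod_{i\le j}(1+\omega_iu_i)$. All other links have weight 0 and are idle. Thus $M=2$.

Every reference is $1/2$ on the center and on these leaves. Round $j$ has one trading phase, in which the center has rate $3/4$ and leaf $u$ has rate $(3+u_j)/4$. The center and the set of all leaves both have weighted service $3/4$, so the phase is tight for $p_{j-1}$.

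The plan is $1/2+\omega_j/16$ on the leaves and $1/2-\omega_j/16$ on the center. The closing phase has all rates 1. Since $p_j$ vanishes on leaves with $u_j\ne\omega_j$,
$$p_j\cdot\zeta_j=\frac{H\omega_j}{16}\Big(\frac34-\frac{3+\omega_j}4\Big)=-\frac H{64}.$$
Lemma 1 gives $\mathcal B(G,T)\ge JH/128=\Omega(T)$.

**Cliques.** Let the clique have $n\ge2T^T$ links, all of capacity 1. A uniformly random link $e^*$ receives one packet in each slot $t<T$. Every other clique link receives a packet with probability $1/T$ in each such slot. There are no later arrivals. Always serving $e^*$ keeps every expected queue at most 1, so both assumptions hold.

Let $S$ be the set of links that receive a packet in all $T$ slots. Given all the arrivals, $e^*$ is uniform on $S$. So an admissible policy serves $e^*$ at most $T\,\mathbb E[1/|S|]$ times in expectation. Since $|S|-1$ is binomial with parameters $n-1$ and $T^{-T}$, we have $\mathbb E[1/|S|]\le T^T/n\le1/2$. Hence $\mathbb E\,Q_{e^*}(T)\ge T/2$. ∎

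## C Proof of Lemma 4

**(a)** Fix $(e,I)$, and let $S(t)$ be the sum of $X_e(\mu_e-\theta_e)$ over the slots of $I$ before $t$. For $1\le i\le d$, put $\kappa_i=4\sqrt{\ell/i}$. By Hoeffding's lemma,
$$\exp\big(\kappa_iS(t)-\kappa_i^2n_e(t)/8\big)$$
is a supermartingale. It exceeds $e^{2\ell}=T^4$ if $n_e(t)=i$ and $S(t)>\sqrt{\ell i}$. Form one more such supermartingale for the centered arrivals, with parameter $\kappa_d$.

Average these $d+1$ processes. Keep the average constant outside $I$, and stop it when it reaches $T^2$. It starts at 1, and it reaches $T^2$ whenever $(e,I)$ is bad.

The product of these averages over distinct pairs is also a supermartingale. Indeed, the factors that move in a given slot belong to distinct links, so they are independent given the past and the current activation. Markov's inequality proves (a).

**(b)** The martingale part $X_e(\mu_e-\theta_e)$ contributes at most $3\sqrt T$. It remains to bound the expected sum of $X_e(\bar\mu_e-\mu_e)^+$.

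In block $I$, the first activation contributes at most 1. Activation $i+1$ contributes at most $\gamma_I+\sqrt{\ell/i}+|S_i|/i$. Here $S_i$ is $S$ stopped after the $i$-th activation or at the end of the block, so $\mathbb E|S_i|\le\sqrt i$. The block therefore contributes $O(d\gamma_I+\sqrt{\ell d})$. Sum over the at most $2T/d$ blocks. ∎

## D Proof of Lemma 5

For a probability vector $p$ on $E$, let $\Gamma(p)=\sum_{\{e,f\}}\sqrt{p_ep_f}$, where the sum is over conflicting pairs. Then $0\le\Gamma\le\Delta/2$. Rayleigh's formula gives
$$\Psi(z)=\max_p\{p\cdot z+\eta\Gamma(p)\}.$$
So $\Psi$ is convex and monotone, it commutes with adding a constant, and $\max_ez_e\le\Psi(z)\le\max_ez_e+\eta\Delta/2$.

**Step 1: rounding.** Let $(p',y)$ be a finitely supported random pair, where $p'$ is a probability vector and $y\in\mathcal M$. Put $p=\mathbb Ep'$ and $\delta=\Gamma(p)-\mathbb E\Gamma(p')$. We claim that $\delta\ge0$, and that some $x\in\mathcal P$ satisfies, for every $m\in[0,1]^E$,
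$$\mathbb E[p'\cdot(m\circ y)]-p\cdot(m\circ x)\le4\sqrt\delta. \tag{9}$$

Discard links with $p_e=0$. Let outcome $i$ have probability $\pi_i$ and value $(p^i,y^i)$. Define $P_e(i)=\pi_ip_e^i/p_e$ and $\rho_{ef}=\sum_i\sqrt{P_e(i)P_f(i)}\le1$. Then
$$\delta=\sum_{\{e,f\}}\sqrt{p_ep_f}\,(1-\rho_{ef})\ge0.$$

Draw independent standard exponentials $Z_i$. Link $e$ chooses the outcome $i(e)$ that minimizes $Z_i/P_e(i)$, so $i(e)$ has law $P_e$. Order the links by decreasing $p_e$, and let $V_e$ be the set of earlier neighbors of $e$. Activate $e$ if $y_e^{i(e)}=1$ and every $f\in V_e$ has $i(f)=i(e)$. The activated links form an independent set. Let $x$ be the mean of its indicator vector.

Let $l_i$ and $u_i$ be the minimum and maximum of $P_f(i)$ over $f\in V_e\cup\{e\}$. All these links choose $i$ if $Z_i/l_i<Z_{i'}/u_{i'}$ for every $i'\ne i$. This event has probability at least $l_i/\sum_{i'}u_{i'}$. By Cauchy–Schwarz and $\sum_iu_i\ge1$, the probability of disagreement is at most
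$$\frac{\sum_i(u_i-l_i)}{\sum_iu_i}\le2\Big(\sum_i(\sqrt{u_i}-\sqrt{l_i})^2\Big)^{1/2}\le4\Big(\sum_{f\in V_e}(1-\rho_{ef})\Big)^{1/2}.$$
The last step uses $(\sqrt{u_i}-\sqrt{l_i})^2\le2\sum_{f\in V_e}(\sqrt{P_f(i)}-\sqrt{P_e(i)})^2$.

Since $\mathbb E[p'_ey_e]=p_e\sum_iP_e(i)y_e^i$, the left side of (9) is at most the $p$-average of these disagreement probabilities. Jensen's inequality, together with $p_e\le\sqrt{p_ep_f}$ for $f\in V_e$, proves (9).

**Step 2: one round.** For any $z$ and any $m\in[0,1]^E$, we show that
$$\min_{x\in\mathcal P}\max_{y\in\mathcal M}\Psi(z+m\circ(y-x))\le\Psi(z)+4/\eta. \tag{10}$$
The left side is the minimum over $x$ of the maximum over $(p',y)$ of $p'\cdot(z+m\circ(y-x))+\eta\Gamma(p')$. This is a compact family of affine functions of $x$. By the minimax theorem, it suffices to answer each finitely supported law of $(p',y)$.

The $x$ from Step 1 gives expected payoff at most
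$$p\cdot z+\eta\Gamma(p)-\eta\delta+4\sqrt\delta\le\Psi(z)+4/\eta.$$
This proves (10). By convexity, the same $x$ works for every $y\in\mathcal P$.

**Step 3: all rounds.** We have $\phi(z^+)\le\phi(z)$, $\phi''\le K^{-1/2}$, and $\phi'(D)\in[0,1]^E$. So the new value of $\phi(D)$ is at most
$$\phi(D)+\phi'(D)\circ m\circ(y-x)+\frac1{2\sqrt K}$$
in every coordinate. Apply (10) with $\phi'(D)\circ m$ in place of $m$. It shows that $\Psi(\phi(D))$ grows by at most $4/\eta+1/(2\sqrt K)$ per round. Hence
$$\|D\|_\infty\le\sqrt K+\frac{\eta\Delta}2+\frac{4K}\eta+\frac{\sqrt K}2\le5\sqrt{\Delta K}.\qquad∎$$

## E Proof of Lemma 6

Let $b=(\Delta+1)^r$, which bounds the size of a ball of radius $r$. Write $w(C)=\sum_{f\in C}w_f$.

**Step 1: a decomposition.** Suppose each weight $w_f$ is zero or an integer power of 2. We construct disjoint, pairwise non-adjacent *regions* that cover all but $2\varepsilon w(E)$ of the weight. Each region $R$ will have a nonempty linked *center* $C\subseteq R$. The weight will be constant on $C$ and no larger elsewhere in $R$, and all of $R$ will lie within distance $r$ of $C$.

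Start with the links of positive weight, and process the weight levels $\nu$ in decreasing order. At level $\nu$, split the remaining links of weight $\nu$ into maximal linked sets $C$. Let $C^i$ be the set of remaining links within distance $i$ of $C$. The sets $C^r$ of one level are pairwise disjoint. Treat each $C$ as follows.

- If $w(C^{i+1})\le(1+\varepsilon)w(C^i)$ for some $0\le i<r$, make $C^i$ a region with center $C$, and discard $C^{i+1}\setminus C^i$. Remove all of $C^{i+1}$.
- Otherwise, discard and remove $C$.

In the first case, all remaining neighbors of the region are removed with it. So the regions are pairwise non-adjacent. These discards weigh at most $\varepsilon w(E)$ in total.

In the second case, $w(C^r)>(1+\varepsilon)^rw(C)$. The links of $C^r$ lighter than $\nu/b$ weigh at most $b|C|\cdot\nu/b=w(C)$ in total. By (7), the links of $C^r$ with weight in $[\nu/b,\nu]$ therefore weigh at least $w(C)(1+\log_2b)/\varepsilon$. A link lies in this range for at most $1+\log_2b$ levels, and is counted at most once per level. So these discards also weigh at most $\varepsilon w(E)$ in total.

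**Step 2: combining the plans.** The set $\mathcal S$ is convex and compact. By separation, it suffices to find, for each $u\ge0$, some $s\in\mathcal S$ with $u\cdot(A-s)\le4\sum_eu_e(\sigma_e+\varepsilon)$. Round each positive $u_e$ up to a power of 2, obtaining $u\le w\le2u$, and apply Step 1.

In a region $R$ with center $C$, let $e$ minimize $\sigma_e$, and let $s^R\in\mathcal S$ attain $\sigma_e$. For $\nu>0$, every nonempty level set $R_\nu=\{f\in R:w_f\ge\nu\}$ contains $C$. So $R_\nu\cup\{e\}$ is linked, and
$$\sum_{f\in R_\nu}(A_f-s_f^R)^+\le2\sigma_e|R_\nu|.$$
Integrating over $\nu$ gives $\sum_{f\in R}w_f(A_f-s^R_f)^+\le2\sigma_ew(R)\le2\sum_{f\in R}w_f\sigma_f$.

Let $s$ equal $s^R$ on each region $R$, and 0 elsewhere. The regions are pairwise non-adjacent, so their schedules can be run together and $s\in\mathcal S$. Since $A\le1$,
$$u\cdot(A-s)\le w\cdot(A-s)^+\le2w\cdot\sigma+2\varepsilon w(E)\le4\sum_eu_e(\sigma_e+\varepsilon).\qquad∎$$

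## F Proof of Lemma 7

Let $s^*\in\mathcal S$ be generated by the vectors $y^*(t)$ of (4). If $(f,I)$ is not bad, then $\sqrt{\ell d}\le\varepsilon d$ gives
$$\sum_{t\in I}(a_f-\bar\mu_fy_f^*)\le\sum_{t\in I}(\lambda_f-\mu_fy^*_f)+\varepsilon d+d\gamma_I.$$
If the pair is bad, the same inequality holds with $2d$ added on the right. Let $B_f$ count the bad blocks of $f$ in the frame. By (4),
$$(A_f-s^*_f)^+\le\frac{T^\beta}\tau+\varepsilon+\frac1N\sum_I\gamma_I+\frac{2B_f}N. \tag{11}$$

There are at most $(\Delta+1)^{4rn}$ linked sets of size $n$ that contain $e$. Indeed, each is traced by a walk from $e$ with $2(n-1)$ steps of length at most $2r$.

Fix such a set $C$, and put $i=\lceil\varepsilon Nn\rceil$. By Lemma 4(a),
$$\Pr\Big(\sum_{f\in C}B_f\ge\varepsilon Nn\Big)\le\binom{Nn}iT^{-2i}\le\Big(\frac3{\varepsilon T^2}\Big)^i\le\exp(-\varepsilon Nn).$$
By (8), the probability that this happens for some linked $C\ni e$ is at most $\sum_{n\ge1}(\varepsilon/2)^n\le\varepsilon$.

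Outside that event, the last term of (11) has average at most $2\varepsilon$ over every linked $C\ni e$. On that event we use $\sigma_e\le1$. The lemma follows. ∎

## G Proof of Proposition 1

Use the indices of Section 5.1 with $d=\lceil T^{2(1-\alpha)/3}\rceil$. Maintain virtual queues $\tilde Q(t+1)=(\tilde Q(t)+a(t)-\bar\mu(t)\circ X(t))^+$ with $\tilde Q(0)=0$, and choose $X(t)$ to maximize $\tilde Q(t)\cdot(\bar\mu(t)\circ X)$. Then
$$\|\tilde Q(t+1)\|_2^2\le\|\tilde Q(t)\|_2^2+|E|+2\tilde Q(t)\cdot\big(a(t)-\bar\mu(t)\circ y^*(t)\big).$$

Let $z(t)$ be the deterministic queue with net input $\lambda-\mu\circ y^*$. By (4), $0\le z\le T^\beta$ up to time $T$. Moreover,
$$a-\bar\mu\circ y^*\le(a-\lambda)+\big(z(t+1)-z(t)\big)+(\mu-\bar\mu)^+.$$
Take the inner product with $\tilde Q(t)$, sum over time, and take expectations. Put $U=\max_{t\le T}(\mathbb E\|\tilde Q(t)\|_2^2/|E|)^{1/2}$.

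- The first term contributes zero.
- The second contributes at most $2|E|T^{1+\beta}$, by summation by parts, because each coordinate of $\tilde Q$ moves by at most 1 per slot.
- The third is at most $\gamma_I$ outside bad pairs. By Lemma 4(a), it contributes at most $|E|(UdT^\alpha+1)$.

Thus $U^2=O(T^{1+\beta}+UdT^\alpha)$, and so $U=O(T^{(1+\beta)/2}+T^{(2+\alpha)/3})$.

By (2), $Q_e(T)$ exceeds $\tilde Q_e(T)$ by at most the maximum in Lemma 4(b). That maximum has mean $O(T^{(2+\alpha)/3}\log T)$. Averaging over links completes the proof. ∎
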